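\documentclass[pre,aps,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\zpf}{z_{\mathrm{pf}}}
\newcommand{\Kba}{K_{\mathrm{ba}}}
\newcommand{\Kbb}{K_{\mathrm{bb}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Planted vertex cover problem on periodic graphs with large unit cells: discontinuous crystallization and nonmonotonic crystallization time in every dimension $d\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fan and Zhou found that the planted vertex cover problem on regular random graphs crystallizes discontinuously, in a time that is nonmonotonic in temperature. They asked whether both effects can occur in two and three dimensions. We prove that they can. For every $d\geq2$ and every rational ratio $\Kba/K\in(0,1)$ of inter-group degree to total degree, we construct explicit $\Z^d$-periodic planted regular graphs. Our results on these graphs require a sufficiently large unit cell and degree. The infinite system has a first-order transition, at an inverse temperature $\beta_F$, from an almost unpolarized liquid to the planted crystal. Under single-vertex dynamics, the supercooled liquid prepared in a restricted ensemble lives for a time $\exp\Theta[(\beta-\beta_F)^{-(d-1)}]$ as $\beta\downarrow\beta_F$. The upper bound in this law holds at any density jump of the vertex cover problem on any periodic graph. After a quench from the fully covered state, the crystallization time is at least exponential in the cell size parameter $N$ before the spinodal, and logarithmic in $N$ on an interval just beyond it. If $\Kba>K/2$, it is exponential again for deep quenches, with a super-Arrhenius barrier whose leading coefficient we compute. If $\Kba<K/2$, deep quenches are fast.
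\end{abstract}

\maketitle

\section{Introduction}

A supercooled liquid typically crystallizes slowly near its freezing point, quickly at intermediate temperatures, and slowly again after a deep quench. Fan and Zhou~\cite{FZ} found this behavior in a model with only binary spins and two-body constraints. It is the vertex cover problem on a regular random graph whose vertices form two groups, $A$ and $B$, with no edge inside $A$. Their cavity equations have a disordered symmetric (DS) solution, which is the liquid, and a canonically polarized (CP) solution, which is the planted crystal. A third, microcanonically polarized (MP) solution acts either as a barrier or as a competing phase. Their calculations and simulations show a discontinuous DS--CP transition and a nonmonotonic first-passage time. In their outlook they asked whether planted graphs in two and three dimensions can have the same two properties.

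The random-graph picture does not settle this question. On a random graph the free energy barriers are proportional to the size of the system. In finite dimensions a single droplet may convert an arbitrarily large region, and a competing phase is a trap only if it resists invasion by the crystal. Even the order of the transition may change: hard hexagons, which are the vertex cover problem on the triangular lattice, order continuously~\cite{Baxter}.

In the present work we answer both parts of the question affirmatively and rigorously. We use explicit $\Z^d$-periodic graphs, $d\geq2$, with exactly the degree structure of Ref.~\cite{FZ}. Every vertex has degree $K$, and every vertex of $B$ has $\Kba$ neighbors in $A$ and $\Kbb=K-\Kba$ in $B$. A unit cell typically holds of order $N$ uncovered vertices. We need $N$ to be large and $K$ to be large compared with $N$. Both are finite, and the volume is infinite.

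In equilibrium the density and the magnetization jump at an inverse temperature $\beta_F$ (Theorem~\ref{th:eq}). On a fixed graph, the lifetime $\tau$ of the equilibrated supercooled liquid obeys the law of classical nucleation theory,
\begin{equation}
\ln\tau\asymp(\beta-\beta_F)^{-(d-1)}\qquad(\beta\downarrow\beta_F)
\label{eq:cnt}
\end{equation}
(Theorem~\ref{th:nuc}). The upper bound is not tied to our construction. It holds at a density jump on any periodic graph, from any periodic initial law (Theorem~\ref{th:univ}).

For a quench from the fully covered state we identify three regimes (Theorem~\ref{th:quench}). While the liquid is locally stable, $\tau\geq e^{cN}$. On an interval of temperatures just past its spinodal, $\tau$ is of order $\ln N$. For sufficiently deep quenches with $\Kba>\Kbb$,
\begin{equation}
\ln\tau\simeq N\,\frac{(\Kba-\Kbb)^2}{2K\Kbb}\,(\beta+\ln K)^2 ,
\label{eq:parabola}
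\end{equation}
where the depth $\beta+\ln K$ is fixed before the cell is made large. Thus $\tau$ is nonmonotonic. An uncovered vertex has mean lifetime one throughout, so the slowing down is collective. Equation~(\ref{eq:parabola}) has the parabolic form used to fit relaxation times of glass formers~\cite{ECG}. For $\Kba<\Kbb$ deep quenches are fast. The fast interval is itself a finite-dimensional effect. For the corresponding random graphs Ref.~\cite{FZ} predicts a single optimal temperature, beyond which the MP phase is a trap. Here crystalline domains consume the MP domains as long as the interfaces can move.

Several earlier works are close to ours. Davies, Sandhu and Tan~\cite{DST} proved a first-order transition for the hard-core model, which is equivalent to vertex cover, on another family of infinite graphs. We claim no priority for first-order behavior as such. Our equilibrium proof follows the reflection positivity method of Koteck\'y and Shlosman~\cite{KS}, which He, Jauslin, Lebowitz and Peled~\cite{HJLP} applied to a lattice of large boxes. Schonmann~\cite{Sch} proved the analogue of Eq.~(\ref{eq:cnt}) for the low-temperature Ising model, and Schonmann and Shlosman~\cite{SS} found the sharp constant for $d=2$. Those proofs use monotonicity of the dynamics, which is not available on our nonbipartite graphs. We use instead a quantitative form of Holley's free energy method~\cite{Holley}, and chessboard estimates inside the restricted ensemble of Penrose and Lebowitz~\cite{PL}. Our treatment of the unstable liquid follows the scheme of De Masi \emph{et al.}~\cite{DOPT} for Kac potentials. The pinning of fronts in deterministic lattice equations goes back to Keener~\cite{Keener}.

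Section~\ref{sec:model} defines the model and Sec.~\ref{sec:mf} solves its mean field theory. The equilibrium transition is treated in Sec.~\ref{sec:eq} and nucleation in Sec.~\ref{sec:nuc}. Sections~\ref{sec:quench} and~\ref{sec:deep} treat quenches, and Sec.~\ref{sec:out} lists what remains open. Two technical estimates are proved in the appendices.

\section{Planted vertex cover problem on periodic graphs}
\label{sec:model}

We call an uncovered vertex a \emph{particle}. A vertex cover is then the same thing as a set of pairwise nonadjacent particles. Its weight $e^{-\beta E}$, where $E$ is the number of covered vertices, is proportional to a factor $e^\beta$ per particle. We use the latter normalization.

\subsection{The graphs}

Fix $d\geq2$ and integers $0<a<b$, and put $\alpha=a/b$. Let $N$ be a positive integer and let $p\equiv1\pmod{4bN}$ be prime. Let $\chi$ be a multiplicative character of $\mathbb F_p$ of order $2bN$, with $\chi(0)=0$. Then $\chi(-1)=1$. Choose a set $S_{\rm ab}$ of $b$ nonzero values of $\chi$ and a set $S_{\rm bb}$ of $2(b-a)$ nonzero values.

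Each site $v$ of $\Z^d$ carries a $B$-\emph{cell}, which has $bd$ vertices of each label $s\in\mathbb F_p$. The midpoint of each bond $u=\{v,v'\}$ carries an $A$-\emph{cell}, which has $a$ vertices of each label. Two vertices with labels $s,s'$ are joined in exactly two cases:
\begin{itemize}
\item one lies in the cell of a bond $u$, the other in the cell of an endpoint of $u$, and $\chi(s-s')\in S_{\rm ab}$;
\item both lie in the same $B$-cell, and $\chi(s-s')\in S_{\rm bb}$.
\end{itemize}
Each nonzero value of $\chi$ is taken $(p-1)/(2bN)$ times. The graph is therefore regular, group $B$ is a planted cover, and
\begin{equation}
K=bd(p-1)/N,\qquad \Kba=\alpha K,\qquad \Kbb=(1-\alpha)K .
\end{equation}
We say that a statement holds \emph{for large cells} if it holds for all $N\geq N_0$ and all admissible $p\geq p_0(N)$. The thresholds may depend on the parameters fixed in the statement. Unless we say otherwise, positive constants $c,C$ may depend on these parameters, but not on $N$, $p$ or the volume.

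\subsection{Equilibrium and dynamics}

We parametrize the temperature by $z>0$ through
\begin{equation}
e^\beta=zN/(bdp),\qquad\text{so that }\ z=Ke^\beta\,p/(p-1).
\end{equation}
Let $n_i$ be the number of particles in cell $i$. Put $N_u=\alpha N/d$ for bonds and $N_v=N$ for sites, and define
\begin{equation}
x_u=n_u/N_u,\qquad y_v=n_v/N_v,\qquad \rho_v=\alpha\bar x_v+y_v .
\end{equation}
Here $\bar x_v$ is the average of $x_u$ over the $2d$ bonds at $v$. Likewise $\bar y_u$ is the average of $y_v$ over the two ends of $u$. The total number of particles is $N\sum_v\rho_v$. The energy density of Ref.~\cite{FZ} is an affine function of our density $\rho$, and the magnetization is proportional to $x-y$.

Let $Z_L$ be the partition function on the torus of side $L$, and let $\mu$ be its Gibbs measure. The pressure $P(\beta)=\lim L^{-d}\ln Z_L$ is convex, and $P'(\beta)/N$ is the equilibrium density.

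In the dynamics each particle dies at rate one. Each vertex attempts a birth at rate $e^\beta$, which succeeds if the vertex and its neighbors carry no particle. For large cells $\beta<0$, so this is the single-vertex Metropolis rule. Cell $i$ receives attempts at total rate $zN_i$.

Information travels only along time-ordered chains of attempts in adjacent cells. A union bound over chains gives
\begin{equation}
\Pr(\text{a chain from distance $r$ reaches a given cell within time }t)\leq(CNt/r)^r .
\label{eq:speed}
\end{equation}
This defines the process in infinite volume and lets us approximate it on large tori. For a periodic initial law, $\rho(t)$ denotes the expectation of $\rho_v$ at time $t$, averaged over a period.

\section{Mean field theory}
\label{sec:mf}

\subsection{The count process}

For distinct $s_1,\dots,s_k\in\mathbb F_p$ and sets $S_j$ of nonzero values of $\chi$,
\begin{equation}
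\#\{s:\chi(s-s_j)\notin S_j\text{ for all }j\}=p\prod_{j}\Bigl(1-\frac{|S_j|}{2bN}\Bigr)+O_{k,N}(\sqrt p).
\label{eq:weil}
\end{equation}
This is the usual extension property of Paley graphs. To obtain it, expand each indicator in powers of $\chi$ and apply Weil's bound $|\sum_s\chi(Q(s))|\leq(k-1)\sqrt p$. The bound holds for monic $Q$ with at most $k$ distinct roots that is not a $2bN$-th power (Theorem 5.41 of Ref.~\cite{LN}).

Define the \emph{count process} as the Markov chain on $(n_i)$ in which particles die at rate one and are born at rates
\begin{equation}
zN_u\Bigl(1-\frac1{2N}\Bigr)^{n_v+n_{v'}}\ \text{ in }u=\{v,v'\},\qquad
zN\Bigl(1-\frac1{2N}\Bigr)^{\sum_{u\ni v}n_u}\Bigl(1-\frac{1-\alpha}N\Bigr)^{n_v}\ \text{ in }v .
\label{eq:rates}
\end{equation}
Start this process and the original one with no particles, and fix $N$ and $z$. By Eq.~(\ref{eq:speed}), the history of a cell up to time $t$ is determined by finitely many attempts, and the law of their times and cells does not depend on $p$. As $p\to\infty$ their labels are distinct with probability tending to one. Equation~(\ref{eq:weil}) then gives the acceptance probabilities in Eq.~(\ref{eq:rates}). In both processes the counts are dominated by those of the process without blocking, and hence by Poisson variables of mean $zN_i$. Consequently
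\begin{equation}
\rho(t)\ \longrightarrow\ \rho^{\rm count}(t)\quad\text{as }p\to\infty,\text{ uniformly on bounded time intervals.}
\label{eq:conv}
\end{equation}

On a torus the count process is reversible for the weights
\begin{equation}
\pi(n)=\prod_i\frac{(zN_i)^{n_i}}{n_i!}\ \prod_v\Bigl(1-\frac{1-\alpha}N\Bigr)^{\binom{n_v}2}\prod_{u\ni v}\Bigl(1-\frac1{2N}\Bigr)^{n_un_v}.
\end{equation}
By Eq.~(\ref{eq:weil}), $\pi(n)$ is also the limit as $p\to\infty$ of the total weight of the configurations with counts $n$. Put
\begin{equation}
f(x,y)=\alpha x\ln\frac{x}{ez}+y\ln\frac y{ez}+\alpha xy+\frac{1-\alpha}2y^2,\qquad
f_v=\frac1{2d}\sum_{u\ni v}f(x_u,y_v).
\end{equation}
From $n!\geq(n/e)^n$ and $1-t\leq e^{-t}$ we get
\begin{equation}
\ln\pi(n)\leq-N\sum_vf_v+\sum_vy_v .
\label{eq:stirling}
\end{equation}
For bounded densities, Stirling's formula gives equality up to $O(\ln N)$ per site.

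The drift of $X=(x,y)$ in the count process differs by $O(1/N)$, uniformly, from the right-hand side of
\begin{equation}
\dot x_u=ze^{-\bar y_u}-x_u,\qquad \dot y_v=ze^{-\alpha\bar x_v-(1-\alpha)y_v}-y_v .
\label{eq:flow}
\end{equation}
This vector field is Lipschitz in the supremum norm on nonnegative profiles. We write $\varphi_t$ for its flow.

Write $X\preceq X'$ if $x\leq x'$ and $y\geq y'$ in every cell, so that $X'$ is the more crystalline profile. The notation $X+\epsilon$ means $(x+\epsilon,y-\epsilon)$. Births in an $A$-cell decrease with the $y$ of other cells, and births in a $B$-cell decrease with the $x$ of other cells. Hence $\varphi_t$ preserves $\preceq$, and two count processes can be coupled so as to preserve it.

\subsection{The DS, CP and MP fixed points}

The homogeneous fixed points of Eq.~(\ref{eq:flow}) are the critical points of $f$. They are given by $x=ze^{-y}$ and
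\begin{equation}
F(y):=\frac{d}{dy}\min_xf(x,y)=\ln\frac yz+(1-\alpha)y+\alpha ze^{-y}=0 .
\end{equation}
The DS fixed point is $x=y=w$, where $we^w=z$. We put
\begin{equation}
\omega=\alpha w-1,\qquad \zpf=\alpha^{-1}e^{1/\alpha},
\end{equation}
so that $\omega$ has the sign of $z-\zpf$. This spinodal is the large-degree form of the point $\beta_{\rm pf}$ of Ref.~\cite{FZ}. We call the smallest zero of $F$ the CP fixed point when it is less than $w$. For $z>\zpf$ we call the largest zero the MP fixed point. The density of a fixed point is $\rho=\alpha x+y$.

\begin{lemma}
\label{lem:mf}
There is $z_F\in(0,\zpf)$ such that the set of minimizers of $f$ is $\{\DS\}$ for $z<z_F$, is $\{\DS,\CP\}$ at $z_F$, and is $\{\CP\}$ for $z>z_F$. For $z\geq z_F$, and slightly below $z_F$, the zero $y_{\CP}$ is simple and $\rho_{\CP}>\rho_{\DS}$. At $\zpf$ we have $F>0$ on $(y_{\CP},w)$, $F'(w)=0$ and $F''(w)>0$. For $z>\zpf$ the zeros are $y_{\CP}<w<y_{\MP}$, both CP and MP are linearly stable for the homogeneous flow, and MP tends to DS as $z\downarrow\zpf$.
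\end{lemma}

\begin{proof}
The function $F$ runs from $-\infty$ to $+\infty$. Its derivative has the sign of
\[
y+\ln(1/y+1-\alpha)-\ln(\alpha z),
\]
which has positive second derivative and increases on $[1,\infty)$. So $F$ has at most three zeros, counted with multiplicity, and a minimizer of $f$ is the smallest or the largest of them. Moreover $F'(w)=-\omega(1+w)/w$, and $F''(w)=1-\alpha^2$ at $\zpf$. This gives the statements about the zeros for $z\geq\zpf$. At a fixed point, the Jacobian of the homogeneous flow has negative trace and determinant $yF'(y)$. This gives linear stability.

If $w\leq1$, then $\alpha zye^{-y}<1$, so $F'>0$ everywhere. If $1<w<1/\alpha$, then $F'>0$ on $[w,\infty)$. Thus $w$ is the largest zero for $z<\zpf$.

Every fixed point satisfies $\alpha\ln x+\ln y+\rho=(1+\alpha)\ln z$. Concavity of the logarithm gives $\rho\geq(1+\alpha)w$, with equality only at DS. Next,
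\[
f(y/\alpha,\alpha x)-f(x,y)=(y-\alpha x)\Bigl[\ln\frac1\alpha-\frac{1-\alpha}2\rho\Bigr].
\]
For $z\geq\zpf$ this is negative at the largest zero, because there $y>\alpha x$ and $\frac{1-\alpha}2\rho\geq\frac12(\alpha^{-1}-\alpha)>\ln\frac1\alpha$. So only DS and CP can be minimizers.

The continuous function $\min f-f(\DS)$ vanishes for small $z$ and is negative at $\zpf$. Wherever CP is a minimizer, its upper right derivative in $\ln z$ is at most $\rho_{\DS}-\rho_{\CP}<0$. It is therefore zero up to some $z_F<\zpf$ and negative afterwards, and CP is not a minimizer before $z_F$. At $z_F$ the point DS is a nondegenerate minimum, so the minimizers for $z\downarrow z_F$ converge to a second minimizer. For $z_F\leq z<\zpf$ there are then three distinct zeros, which must be simple.
\end{proof}

We adopt the crystallization criterion of Ref.~\cite{FZ}. The \emph{crystallization time} is
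\begin{equation}
\tau=\inf\{t:\ \rho(t)\geq0.95\,\rho_{\CP}(z)+0.05\,\rho_{\DS}(z)\}.
\label{eq:tau}
\end{equation}
When the initial state has no particles, the process is ergodic under translations. Then $\rho(t)$ is also the almost sure spatial average of the density at time $t$.

\section{Equilibrium phase transition}
\label{sec:eq}

\begin{theorem}
\label{th:eq}
Let $I\subset(0,\infty)$ be a compact interval with $z_F$ in its interior, and let $\epsilon>0$ be small. For large cells there is $\beta_F$, with $|z(\beta_F)-z_F|<\epsilon$, such that the following holds. At every point of differentiability with $z\in I$, the density $P'(\beta)/N$ is within $\epsilon$ of $\rho_{\DS}(z)$ if $\beta<\beta_F$, and within $\epsilon$ of $\rho_{\CP}(z)$ if $\beta>\beta_F$. In particular, it jumps at $\beta_F$. At $\beta_F$ there are two $\Z^d$-invariant Gibbs measures whose means of $(x_u,y_v)$ are within $\epsilon$ of DS and of CP, respectively.
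\end{theorem}

Let $L$ be even, and consider a coordinate plane at a half-integer position together with its antipodal plane. Given the $A$-cells in these planes, the two halves of the torus are independent and their laws are mirror images. So $\mu$ is reflection positive.

We use the chessboard estimate~\cite{FILS,Biskup} in the following form. Tile the torus by $m$ equal cubes, an even number in each direction, and let a measure be reflection positive in their faces. Let $\phi\geq0$ be a reflection-symmetric function of the cells in a closed cube. Then for any set $S$ of cubes,
\begin{equation}
\Bigl\langle\prod_{\Lambda\in S}\phi_\Lambda\Bigr\rangle\leq\Bigl\langle\prod_{\text{all }\Lambda}\phi_\Lambda\Bigr\rangle^{|S|/m}.
\label{eq:chess}
\end{equation}

Fix $z_0$ and a small $\eta>0$. A site $v$ has \emph{type} $M$, where $M$ is a minimizer of $f$ at $z_0$, if $(x_u,y_v)$ is within $\eta$ of $M$ in both coordinates for all $u\ni v$. A site with no type is \emph{bad}. Neighboring sites share an $A$-cell, so they cannot have different types.

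\begin{lemma}
\label{lem:bad}
There are $\kappa>0$ and a neighborhood $J$ of $z_0$ such that, for large cells, all $z\in J$, all even $L$ and all sets $S$ of sites,
\[
\Bigl\langle\prod_{v\in S}\phi_v\Bigr\rangle_\mu\leq1,\qquad\text{where }\ \phi_v=\mathbf 1\{v\text{ is bad}\}\,e^{2\kappa N(1+\rho_v)} .
\]
\end{lemma}

\begin{proof}
By compactness and the superlinear growth of $f$, we can choose $\kappa$ and $J$ so that $f_v\geq\min f+4\kappa(1+\rho_v)$ at bad sites for $z\in J$. Let $Z_L[\phi]$ be the partition function with the factor $\prod_v\phi_v$ inserted. By Eq.~(\ref{eq:chess}), it suffices to show $Z_L[\phi]\leq Z_L$.

The transfer matrix $T$ of $Z_L[\phi]$ between consecutive half-integer planes is symmetric, so $\operatorname{tr}T^L\leq(\operatorname{tr}T^2)^{L/2}$. Applying this in each direction gives $Z_L[\phi]\leq Z_2[\phi]^{(L/2)^d}$, where the torus of side two has doubled bonds. As $p\to\infty$, dominated convergence and Eq.~(\ref{eq:stirling}) give, for $N\geq1/\kappa$,
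\[
Z_2[\phi]\to\sum_n\pi(n)\prod_v\phi_v\leq e^{-2^dN(\min f+2\kappa)}\sum_ne^{-\kappa\sum_in_i}=Ce^{-2^dN(\min f+2\kappa)} .
\]

To bound $Z_L$ from below, fix all counts at a rounded minimizer. Insert the particles one at a time, avoiding the labels already used within distance two. By Eq.~(\ref{eq:weil}), for large $p$ and $N$,
\[
Z_L\geq2^{-L^d}\pi(n)\geq e^{-L^dN(\min f+\kappa)} .
\]
The two bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
Call a set of sites $*$-connected if it is connected by steps of $\ell^\infty$-length one. If two sites have different types, then for some $k\geq1$ a $*$-connected set of $k$ bad sites lies within distance $k$ of one of them. This is the usual Peierls argument on a torus~\cite{Biskup}. There are at most $C^k$ such sets, so by Lemma~\ref{lem:bad} the event has probability $O(e^{-2\kappa N})$. The lemma also shows that the mean of $(1+\rho_v)\mathbf 1\{v\text{ bad}\}$ tends to zero with $N$. Both bounds are uniform in $L$. Hence, with probability tending to one, the origin has a type $M$ and the spatial averages of $x$ and $y$ are within $2\eta$ of $M$.

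Where $P$ is differentiable, the spatial average of $\rho_v$ concentrates at $P'/N$ as $L\to\infty$. So for $z\in J$, the density $P'/N$ is within $4\eta$ of $\rho_M$ for one minimizer $M$ at $z_0$. For that $M$, the means of $(x_u,y_v)$ are within $3\eta$ of $M$ for large $L$.

Apply this on a small neighborhood of $z_F$, and on finitely many neighborhoods covering the rest of $I$. By Lemma~\ref{lem:mf}, the density is close to $\rho_{\DS}$ to the left of the first neighborhood and close to $\rho_{\CP}$ to its right. Inside it, the density is close to one of these two separated values. Since $P'$ is nondecreasing, it switches exactly once, and this defines $\beta_F$. Weak limits of the torus measures, along points of differentiability tending to $\beta_F$ from either side, give the two Gibbs measures.
\end{proof}

\section{Nucleation in the weakly supercooled region}
\label{sec:nuc}

In this section the graph is fixed, and the count process is not used for the dynamics.

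\subsection{An upper bound on every periodic graph}

\begin{theorem}
\label{th:univ}
Let $d\geq2$, and consider the dynamics on any locally finite $\Z^d$-periodic graph with finitely many vertices per unit cell. Let $\beta$ range over a compact set. There is $C$, depending only on this set and the graph, with the following property. For every periodic initial law, $t\geq2$ and $\delta>0$, the mean number of particles per unit cell at time $t$ is at least
\[
\frac{P(\beta)-P(\beta-\delta)}\delta-\frac{C}{\delta\,(\ln t)^{1/(d-1)}} .
\]
\end{theorem}

If the density jumps at $\beta_F$, take $\delta=\beta-\beta_F$. By convexity the first term is at least $P'(\beta_F+)$. So any fixed density below that of the dense phase is reached by time $\exp[C'(\beta-\beta_F)^{-(d-1)}]$.

\begin{proof}
Work on a torus of side $L$, and let $\mathcal E$ be the Dirichlet form of the dynamics. Given $\ell$, choose a set $D$ of at most $CL^d/\ell$ vertices whose removal leaves mutually nonadjacent boxes $\Lambda$ of side at most $\ell$. Every admissible configuration on $D$ has $\mu$-probability at least $e^{-C|D|}$. Given this configuration, $\mu$ is a product over the boxes. For any probability density $\psi$, the chain rule and the tensorization of entropy therefore give
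\[
\Ent_\mu\psi\leq C|D|+\sum_\Lambda\langle\Ent_\Lambda\psi\rangle_\mu\leq CL^d/\ell+e^{C\ell^{d-1}}\mathcal E(\sqrt\psi,\sqrt\psi).
\]
Here $\Ent_\Lambda$ is conditional on the configuration outside $\Lambda$. The second inequality is proved in Appendix~\ref{app:box}.

Let $\psi_t$ be the density of the law at time $t$, and put $H(t)=\Ent_\mu\psi_t$. Then $H(0)\leq CL^d$ and $-H'(t)=\mathcal E(\psi_t,\ln\psi_t)\geq4\mathcal E(\sqrt{\psi_t},\sqrt{\psi_t})$. It follows that
\[
H(t)\leq CL^d\bigl[\ell^{-1}+\exp(-te^{-C\ell^{d-1}})\bigr].
\]
Taking $\ell$ to be a small multiple of $(\ln t)^{1/(d-1)}$ gives $H(t)\leq CL^d(\ln t)^{-1/(d-1)}$.

Apply the entropy inequality to $-\delta$ times the particle number. It shows that the mean particle number at time $t$ is at least
\[
\delta^{-1}\bigl[\ln Z_L(\beta)-\ln Z_L(\beta-\delta)-H(t)\bigr].
\]
Finally, start the torus from the given law restricted to a box, with a boundary layer emptied. Let $L\to\infty$ and use the finite speed of propagation.
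\end{proof}

Theorems~\ref{th:eq} and~\ref{th:univ}, with $\delta$ small, show that on our graphs $\tau<\infty$ whenever $\beta>\beta_F$ and $z\in I$.

\subsection{Free energy barrier of the supercooled liquid}

The simulations of Ref.~\cite{FZ} start from a state equilibrated within the liquid phase. Its finite-dimensional counterpart is a restricted ensemble~\cite{PL}. Let $\rho_{\rm m}$ be the midpoint of $\rho_{\DS}(z_F)$ and $\rho_{\CP}(z_F)$. Put $\delta=\beta-\beta_F$ and $R=\lfloor c_0/\delta\rfloor$. Tile a torus of side $L\in2R\mathbb N$ by $m=(L/R)^d$ cubes of $R^d$ sites.

Call a cube \emph{allowed} if its average of $\rho_v$ is at most $\rho_{\rm m}$. Let $\nu$ be $\mu$ conditioned on all cubes being allowed. The \emph{supercooled liquid} is any weak limit of $\nu$ as $L\to\infty$.

\begin{theorem}
\label{th:nuc}
There is $c_0=c_0(d,\alpha)>0$ such that the following holds for large cells. If the dynamics starts from the supercooled liquid, then for all sufficiently small $\delta=\beta-\beta_F>0$,
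\[
c\,\delta^{-(d-1)}\leq\ln\tau\leq C\,\delta^{-(d-1)} ,
\]
where $c,C>0$ depend on the graph but not on $\delta$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{th:eq} and~\ref{th:univ}.

For the lower bound, call an allowed cube \emph{critical} if its average density is at least $\rho_{\rm m}-1/(NR^d)$. A single birth can violate the constraint only in a critical cube. Appendix~\ref{app:surface} shows that
\begin{equation}
\mu(\text{all cubes are critical})\leq e^{-c_1NR^{d-1}m}.
\label{eq:surface}
\end{equation}

Choose a point of differentiability $\beta'\in(\beta_F-\delta,\beta_F)$. By Theorem~\ref{th:eq} and Markov's inequality, a cube is allowed with probability at least a constant $c_2>0$ under $\mu_{\beta'}$, once $L$ is large. By Eq.~(\ref{eq:chess}), all cubes are allowed with probability at least $c_2^m$. The weight of every configuration increases with $\beta$, and $\partial_\beta\ln Z_L\leq CNL^d$. Hence
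\[
\mu_\beta(\text{all cubes are allowed})\geq c_2^m\,\frac{Z_L(\beta')}{Z_L(\beta)}\geq\bigl(c_2\,e^{-C_1\delta NR^d}\bigr)^m .
\]
The constraint factorizes into mirror images, so $\nu$ is reflection positive in the faces of the cubes. Apply Eq.~(\ref{eq:chess}) to $\nu$ and choose $c_0=c_1/(2C_1)$. This gives
\begin{equation}
\nu(\text{a given cube is critical})\leq c_2^{-1}e^{-c_1NR^{d-1}+C_1\delta NR^d}\leq c_2^{-1}e^{-c_1NR^{d-1}/2}.
\label{eq:critical}
\end{equation}

Now suppress all births that would violate the constraint. The resulting dynamics is reversible for $\nu$, so its density stays at most $\rho_{\rm m}$. Couple it to the true dynamics, using the same initial state and clocks. A discrepancy originates only from a birth attempt in a critical cube, and it spreads only along chains of attempts. By Eqs.~(\ref{eq:speed}) and~(\ref{eq:critical}), it reaches a given cell by time $t\geq1$ with probability at most
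\[
e^{-t}+C(Nt)^{d+1}e^{-c_1NR^{d-1}/2}.
\]
For $\ln t=c_1NR^{d-1}/(4d+4)$ this tends to zero with $\delta$, uniformly in $L$. Up to that time the density is at most $\rho_{\rm m}+o(1)$, which is below the threshold in Eq.~(\ref{eq:tau}).
\end{proof}

\section{Nonmonotonic crystallization time}
\label{sec:quench}

We now use the same initial state at every temperature.

\begin{theorem}
\label{th:quench}
Start the dynamics with all vertices covered. There are $z_2>z_1>\zpf$ and $C_0$, depending only on $d$ and $\alpha$, such that for each fixed $z$ and $\epsilon>0$ the following hold for large cells.
\begin{itemize}
\item[(a)] If $z_F<z<\zpf$, then $e^{cN}\leq\tau<\infty$, where $c=c(z)>0$.
\item[(b)] If $\zpf<z<z_1$, then $|2\omega\tau/\ln N-1|\leq\epsilon$.
\item[(c)] If $z>z_2$ and $\Kba>\Kbb$, then
\[
\Bigl|\frac{\ln\tau}N-\Gamma\ln^2z\Bigr|\leq C_0\ln z\,\ln\ln z,\qquad
\Gamma=\frac{(2\alpha-1)^2}{2(1-\alpha)}=\frac{(\Kba-\Kbb)^2}{2K\Kbb}.
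\]
\item[(d)] If $z>z_2$ and $\Kba<\Kbb$, then the conclusion of (b) holds.
\end{itemize}
\end{theorem}

Suppose $\Kba>\Kbb$, and choose one value of $z$ from each of (a), (b) and (c), the last one large. For large cells we obtain a single graph and inverse temperatures $\beta_F<\beta_1<\beta_2<\beta_3$ with $\tau(\beta_2)=O(\ln N)$ and $e^{cN}\leq\tau(\beta_1),\tau(\beta_3)<\infty$. By Theorem~\ref{th:eq}, the equilibrium density is that of the crystal at all three. This answers the question of Ref.~\cite{FZ}.

By Eq.~(\ref{eq:conv}), it suffices to bound the density of the count process, with a margin, on time intervals that do not depend on $p$. From now on $X$ is the count process and $o(1)$ refers to $N\to\infty$. By Poisson domination, events of probability $o(1)$ contribute $o(1)$ to $\rho(t)$. Norms are supremum norms.

\subsection{Local stability analysis}

Work on a torus of side $L$. Let $M_i$ be the martingale part of the density in cell $i$. These martingales are orthogonal and have jumps $O(1/N)$. Say that the noise is \emph{$\theta$-small up to time $t$} if each $M_i$ oscillates by at most $\theta$ on each unit interval in $[0,t]$. We take $N^{-1/2}\leq\theta\leq1$.

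While the noise is small, all densities are at most $z+C$, so the brackets of the $M_i$ grow at rate $O(1/N)$. Bernstein's inequality for martingales gives, for $t\geq1$,
\begin{equation}
\Pr(\text{the noise is not $\theta$-small up to time }t)\leq CL^d\,t\,e^{-cN\theta^2}.
\label{eq:noise}
\end{equation}
While it is small, Gronwall's inequality gives
\begin{equation}
\|X(s+T)-\varphi_T(X(s))\|\leq C\theta e^{CT}.
\label{eq:track}
\end{equation}

Because the graph is regular, Eq.~(\ref{eq:flow}) has the symmetric solution $x=y=w(t)$, where $\dot w=ze^{-w}-w$ and $w(0)=0$. Both $w(t)$ and $r(t)=ze^{-w(t)}$ tend to $w$ exponentially fast, and $w(t)\leq w$. Write $x_u=w(t)+g_u$ and $y_v=w(t)-\alpha g_v$. Expanding the drift gives
\begin{equation}
dg=\bigl[(\alpha r-1)g+r\,\mathcal Gg+O(\|g\|^2+N^{-1})\bigr]dt+d\widetilde M ,
\end{equation}
where $\widetilde M_u=M_u$ and $\widetilde M_v=-M_v/\alpha$. The operator $\mathcal G$ generates a random walk on cells. It jumps to a uniformly chosen adjacent cell, at rate $\alpha$ from a bond and at rate one from a site.

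Let $h_t$ be the kernel of this walk. The propagator of the linear part is
\[
U(t,s)=\exp\Bigl(\int_s^t(\alpha r-1)\Bigr)\,h_{\int_s^tr}\,.
\]
Its prefactor is of order $e^{\omega(t-s)}$, and $\int_s^tr=w(t-s)+O(1)$. Put $g^{\rm lin}(t)=\int_0^tU(t,s)\,d\widetilde M(s)$. Suppose $\omega\neq0$ and the noise is $\theta$-small. Integration by parts on unit intervals and Duhamel's formula give
\begin{equation}
\|g^{\rm lin}(t)\|\leq C\theta\max(1,e^{\omega t}),\qquad
\|g(t)-g^{\rm lin}(t)\|\leq C\int_0^te^{\omega(t-s)}\bigl(\|g(s)\|^2+N^{-1}\bigr)ds .
\label{eq:duhamel}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:quench}(a)]
Here $\omega<0$. Take $\theta$ to be a small constant. Applying Eq.~(\ref{eq:duhamel}) up to the first exit time shows that $\|g\|\leq2C\theta$ as long as the noise is small. Take $t=e^{c'N}$ and $L$ of order $e^{2c'N}$, with $c'$ small. Equations~(\ref{eq:speed}) and~(\ref{eq:noise}) then give $\rho(s)\leq\rho_{\DS}+O(\theta)+o(1)$ for all $s\leq t$. Finiteness of $\tau$ was proved in Sec.~\ref{sec:nuc}.
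\end{proof}

\subsection{Decomposition of the unstable liquid}

For $z>\zpf$ we take $L=N^3$ and $\theta=N^{-1/2}\ln N$. With probability $1-o(1)$, up to time $\ln^2N$ the noise is small and the torus process agrees with the infinite one within distance $N$ of the origin.

\begin{lemma}
\label{lem:spin}
Let $z>\zpf$. There are times $t_0<t_1$, both equal to $\ln N/(2\omega)+O(\ln\ln N)$, such that the following hold for all fixed $\epsilon>0$ and $\ell$.
\begin{itemize}
\item[(i)] With probability $1-o(1)$, $\|g(t)\|=o(1)$ for all $t\leq t_0$. In particular $\rho(t)\leq\rho_{\DS}+o(1)$ for $t\leq t_0$.
\item[(ii)] With probability at least $\frac12-o(1)$, the cells within distance $\ell$ of the origin satisfy $X(t)\preceq\DS+\epsilon$ for $t_0\leq t\leq t_1$, and $X(t_1)\preceq\MP+\epsilon$.
\item[(iii)] With probability $1-o(1)$, there is a site $v$ with $|v|\leq(\ln N)^{3/4}$ such that $X(t_1)\succeq\CP-\epsilon$ within distance $\ell$ of $v$.
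\end{itemize}
\end{lemma}

\begin{proof}
Define $t_0$ by $e^{\omega t_0}=N^{1/2}(\ln N)^{-d-3}$. The same first-exit argument in Eq.~(\ref{eq:duhamel}) gives $\|g(t)\|\leq2C\theta e^{\omega t}$ for $t\leq t_0$. This proves (i), and it also gives
\begin{equation}
\|g(t_0)-g^{\rm lin}(t_0)\|\leq C(\ln N)^{-2d-4}.
\label{eq:linerr}
\end{equation}

The walk is periodic in space, irreducible and reversible. The standard Fourier estimates give
\[
\sum_jh_t(i,j)^2\asymp(1+t)^{-d/2},\qquad
\sum_j[h_t(i,j)-h_t(i',j)]^2\leq C(1+t)^{-d/2-1}
\]
for adjacent cells $i,i'$. By (i), with probability $1-o(1)$ the bracket of $M_i$ grows at rate $[r(t)+w(t)+o(1)]/N_i$. The bracket of the stochastic integral $g^{\rm lin}_v(t_0)$ is then $(1+o(1))\sigma^2$ for a deterministic $\sigma$, where
\[
\sigma^2\asymp N^{-1}e^{2\omega t_0}t_0^{-d/2}\asymp(\ln N)^{-5d/2-6}.
\]
Its jumps are $O(e^{\omega t_0}/N)=o(\sigma)$.

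The walk travels a distance of order $(\ln N)^{2/3}$ in time $O(\ln N)$ with probability at most $\exp[-c(\ln N)^{1/3}]$. So sites at least that far apart have cross brackets $o(\sigma^2)$. By the martingale central limit theorem~\cite{EK}, the values of $g^{\rm lin}(t_0)/\sigma$ at any fixed number of such sites converge to independent standard Gaussians.

Differences of $g^{\rm lin}(t_0)$ between adjacent cells have variance $O(\sigma^2/\ln N)$. Its oscillation on a ball of radius $\ell_N=(\ln\ln N)^2$ is therefore $o(\sigma)$ in probability. The error in Eq.~(\ref{eq:linerr}) is also $o(\sigma)$. Hence, on such a ball, each of the events $\{g(t_0)\geq2\sigma^2\}$ and $\{g(t_0)\leq-2\sigma^2\}$ has probability $\frac12-o(1)$. These events are asymptotically independent for centers $(\ln N)^{2/3}$ apart. So with probability $1-o(1)$ the first one occurs at some center within distance $(\ln N)^{3/4}$ of the origin.

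Put $X_\gamma=(w+\gamma,w-\alpha\gamma)$. Since $|w(t_0)-w|\leq N^{-c}$, the first event gives $X(t_0)\succeq X_{\sigma^2}$ on the ball. The direction $(1,-\alpha)$ is an eigenvector of the linearization at DS with eigenvalue $\omega>0$. So $X_{\gamma(t)}$ with $\dot\gamma=\omega\gamma/2$ is a subsolution while $\gamma>0$ is small. The homogeneous solution from $X_{\sigma^2}$ thus increases, leaves a fixed neighborhood of DS in time $O(\ln\ln N)$, and converges to the only larger fixed point, CP. In the same way the solution from $X_{-\sigma^2}$ decreases to MP.

Take $t_1=t_0+C'\ln\ln N$ with $C'$ large. By Eq.~(\ref{eq:track}), the noise contributes $o(1)$ on $[t_0,t_1]$. By Gronwall's inequality with exponential weights, the data outside the ball contribute $O(e^{C(t_1-t_0)-\ell_N})=o(1)$ near its center. Comparison with the two homogeneous solutions proves (ii) and (iii).
\end{proof}

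\subsection{Growth of crystalline domains}

About half of the system therefore falls into the MP phase. Near the spinodal the crystal invades it. We first prove invasion at the spinodal itself, by the sliding method~\cite{BN}.

\begin{lemma}
\label{lem:invade}
At $z=\zpf$ there is a profile $S$, arbitrarily close to DS and equal to DS outside a finite set, such that $\varphi_t(S)$ increases to a limit $X^\infty\succeq\CP$.
\end{lemma}

\begin{proof}
For $\xi\in\mathbb R^d$ define a profile $S^\xi$ by
\[
s_v=\eta\,\bigl(e^{-|v-\xi|^2/\ell^2}-e^{-2d}\bigr)_+\,,\qquad y_v=w-s_v,\qquad x_u=ze^{-\bar y_u}.
\]
At this profile $\dot x_u=0$. Also $\dot y_v\leq0$ if and only if
\[
G_v:=\ln(y_v/z)+(1-\alpha)y_v+\alpha\bar x_v\geq0 .
\]
Since $\alpha w=1$, convexity of the exponential gives $G_v\geq F(w-s_v)+e^{s_v}(\Delta s)_v/(4d)$, where $\Delta$ is the lattice Laplacian. By Lemma~\ref{lem:mf}, $F(w-s)\geq cs^2$ for $0\leq s\leq\eta$ when $\eta$ is small.

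For large $\ell$ we have $\Delta s\geq0$ wherever $|v-\xi|^2\geq d\ell^2$, because there either $s_v=0$ or the Gaussian is strictly subharmonic. At the other sites $s_v\geq c\eta$ and $\Delta s\geq-C\eta/\ell^2$. So $G\geq0$ everywhere once $\eta\ell^2$ is large. Hence the solution from $S=S^0$ increases to a stationary profile $X^\infty$.

Suppose $X^\infty\succeq S^\xi$, with equal values of $y$ at a site $v$. Then $0=G_v(X^\infty)\geq G_v(S^\xi)\geq0$. This forces equality at the neighbors of $v$, and hence everywhere. That is impossible, since $G_v(S^\xi)>0$ just outside the support of $s$. Thus the inequality is strict at every site. As $s$ has bounded support, the set of $\xi$ with $X^\infty\succeq S^\xi$ is open. It is also closed and nonempty, so it is all of $\mathbb R^d$.

It follows that $y^*=\sup_vy^\infty_v<w$. Stationarity gives $0\geq\ln(y_v^\infty/z)+(1-\alpha)y_v^\infty+\alpha ze^{-y^*}$ for every $v$, and so $F(y^*)\leq0$. By Lemma~\ref{lem:mf}, $y^*\leq y_{\CP}$.
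\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quench}(b)]
The lower bound is Lemma~\ref{lem:spin}(i). For the upper bound, regard the torus process as a periodic profile on $\Z^d$. At time $t_0$ it lies between MP and CP, which are both linearly stable. Comparison with homogeneous solutions and repeated use of Eq.~(\ref{eq:track}) give, with probability $1-o(1)$,
\begin{equation}
\MP-o(1)\preceq X(t)\preceq\CP+o(1)\qquad(t_0\leq t\leq\ln^2N).
\label{eq:sandwich}
\end{equation}

Let $\CP_0$ be the CP fixed point at $\zpf$. Fix a small $\epsilon'>0$, and take $S\preceq\CP_0-2\epsilon'$ from Lemma~\ref{lem:invade}. Let $\ell$ bound the radius of the set where $S$ differs from DS. Choose $T$ so that, at $\zpf$, we have $\varphi_T(S)\succeq\CP_0-\epsilon'$ within distance $\ell+1$ of the origin.

Call $v$ a \emph{seed} at time $t$ if $X(t)\succeq\CP_0-2\epsilon'$ within distance $\ell$ of $v$. By Eq.~(\ref{eq:sandwich}), $X(t)$ then dominates the translate of $S$ to $v$, up to an error $o(1)$ and an error that vanishes as $z\downarrow\zpf$. The map $\varphi_T$ is continuous in $z$ and in the initial data. So if $z_1$ is close enough to $\zpf$, Eq.~(\ref{eq:track}) shows that $v$ and all its neighbors are seeds at time $t+T$.

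By Lemma~\ref{lem:spin}(iii), the origin is therefore a seed at a deterministic time $t_1+O((\ln N)^{3/4})$, with probability $1-o(1)$. Together with the upper bound in Eq.~(\ref{eq:sandwich}), this gives a density at least $\rho_{\CP}-O(\epsilon')$, which exceeds the threshold in Eq.~(\ref{eq:tau}).
\end{proof}

\section{The deeply supercooled region}
\label{sec:deep}

In this section $z$ is large and fixed, and constants depend only on $d$ and $\alpha$. Put
\[
V_0(y)=\frac{1-\alpha}2y^2-y\ln z,\qquad Y=\frac{\ln z}{1-\alpha},
\]
so that $Y$ minimizes $V_0$. Checking the sign of $F$ shows that, as $z\to\infty$,
\[
y_{\MP}=Y-O(\ln\ln z),\qquad x_{\MP}\to0,\qquad y_{\CP}\to0,\qquad x_{\CP}/z\to1 .
\]
The threshold in Eq.~(\ref{eq:tau}) is therefore asymptotic to $0.95\,\alpha z$.

A single $B$-cell with $y\geq2\ln z$ suppresses all the $A$-cells around it. The two cases below are distinguished by whether $Y>2\ln z$, which is the condition $\Kba>\Kbb$.

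\subsection{The case $\Kba>\Kbb$: trapping}

We prove the lower bound in Theorem~\ref{th:quench}(c). The relevant barrier is
\begin{equation}
V_0(2\ln z)-V_0(Y)=\Gamma\ln^2z .
\label{eq:barrier}
\end{equation}
On the event of Lemma~\ref{lem:spin}(ii), the origin $v$ has $y_v\geq y_{\MP}-1$ at time $t_1$, and its bonds have $x_u\leq1$. By monotonicity, these $2d+1$ cells then remain $\preceq$ an isolated copy in which all other cells are held empty. We start this copy from the counts $n^0$ obtained by rounding $(1,y_{\MP}-1)$.

The isolated chain is reversible for $\pi$, with all other counts set to zero. Stirling's formula gives
\[
\ln\pi(n^0)\geq-N[V_0(Y)+C\ln z\ln\ln z].
\]
Now consider the level $n_v=k:=\lceil2N\ln z\rceil$. Summing over the $A$-cells, its total weight is
\[
\frac{(zN)^k}{k!}\Bigl(1-\frac{1-\alpha}N\Bigr)^{\binom k2}\exp\Bigl[2\alpha zN\Bigl(1-\frac1{2N}\Bigr)^k\Bigr]\leq e^{-N[V_0(2\ln z)-C]} .
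\]
By reversibility, the chain is at $n$ with probability at most $\pi(n)/\pi(n^0)$ at any time. It leaves the level $k$ at rate at most $CzN$. By Eq.~(\ref{eq:barrier}), it therefore reaches this level within a time $t$ with probability at most
\[
CzN(t+1)\exp\bigl[-N(\Gamma\ln^2z-C\ln z\ln\ln z)\bigr].
\]
This is $o(1)$ for $t=t_-:=\exp[N(\Gamma\ln^2z-C_0\ln z\ln\ln z)]$ when $C_0$ is large.

As long as $y_v\geq2\ln z$, each bond at $v$ has birth rate at most $N_u$. Use this on $[t_1,t_-]$, Lemma~\ref{lem:spin}(i) and (ii) before $t_1$, and Poisson domination on the complementary event. We obtain $\mathbb E\,x_u(t)\leq z/2+O(\ln z)$ for all $t\leq t_-$. A $B$-cell with $y\geq Y$ has birth rate at most $N$, so $\mathbb E\,y_v\leq Y+2$ at all times. Hence $\rho(t)\leq\alpha z/2+O(\ln z)$ up to time $t_-$, and $\tau\geq t_-$.

\subsection{The case $\Kba>\Kbb$: activated growth}

We prove the upper bound in Theorem~\ref{th:quench}(c). Call a bond \emph{crystalline} if $x_u\geq z/2$ and $y\leq0.01$ at both its ends.

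\emph{Persistence.} Suppose $u$ is crystalline at some stopping time. As long as $x_u\geq z/3$, each endpoint has birth rate at most $zNe^{-\alpha z/(6d)}$. Its number of newly born living particles then exceeds $N/100$ with probability at most $e^{-czN}$ per unit time, by the Poisson tail bound. As long as both ends have $y\leq0.02$, the bond has birth rate at least $0.97zN_u$. By the gambler's ruin estimate, $x_u$ then falls from $z/2$ to $z/3$ with probability at most $e^{-czN}$ per unit time.

Both conditions therefore persist for a time $e^{czN/2}$, except with exponentially small probability. After a time $2\ln N$, the old particles at the endpoints have died, except with probability $O(1/N)$. From then on both ends have $y\leq0.01$, and at any given time $x_u\geq0.96z$ with probability $1-o(1)$.

\emph{Propagation.} Let $v$ be such an endpoint and let $u'=\{v,v'\}$ be another bond. By monotonicity, $(x_{u'},y_{v'})$ dominates a two-cell chain in which $n_v$ is frozen at $\lfloor N/100\rfloor$ and the other bonds at $v'$ are empty. By domination by the process without blocking, a density exceeds $2z$ with probability at most $e^{-czN}$ per unit time. So we may restrict this chain to $[0,2z]^2$. It is reversible, with weights $\pi_2=e^{-N(V+o(1))}$, where
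\[
V(x,y)=V_0(y)+y\ln\frac ye+\frac\alpha d\,x\Bigl(\ln\frac x{ez'}+\frac y2\Bigr),\qquad z'=ze^{-1/200}.
\]

From any state, construct a path to the target $\mathcal T=\{x\geq z/2,\ y\leq0.01\}$ as follows. First move $x$ to its optimal value $z'e^{-y/2}$, which only decreases $V$. Then lower $y$ to $0.01$, if necessary, keeping $x$ optimal. Along this second part,
\[
\frac{dV}{dy}=\ln\frac yz+(1-\alpha)y+\frac{\alpha z'}{2d}\,e^{-y/2}.
\]
This is positive for $y\geq Y$ and for $0.01\leq y\leq2\ln z-4\ln\ln z$. In between, it is at least $V_0'(y)$. So along the path $V$ exceeds its initial value by at most
\[
V_0(2\ln z-4\ln\ln z)-V_0(Y)\leq\Gamma\ln^2z+C\ln z\ln\ln z .
\]

For a finite reversible chain, the mean time spent at $n$ before hitting $\mathcal T$ is at most $\pi_2(n)\mathcal R(n,\mathcal T)$. Here $\mathcal R$ is the effective resistance, which is at most the resistance of any one path~\cite{LP}. Use a lattice approximation of the path above, and sum over the polynomially many states. The mean time for $u'$ to become crystalline is then at most $\exp[N(\Gamma\ln^2z+C\ln z\ln\ln z)]$, with a larger $C$. The actual time exceeds $N$ times this bound with probability at most $1/N$.

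By Lemma~\ref{lem:spin}(iii), with probability $1-o(1)$ a crystalline bond at time $t_1$ is joined to any given bond at the origin by a path of $O(\ln N)$ bonds. Apply persistence and propagation along it. For large $z$ the total time is much shorter than $e^{czN/2}$. Hence, at time $t_+=\exp[N(\Gamma\ln^2z+C_0\ln z\ln\ln z)]$, the given bond has $x_u\geq0.96z$ with probability $1-o(1)$. So $\tau\leq t_+$, which completes the proof of (c). \qed

\subsection{The case $\Kba<\Kbb$}

We prove Theorem~\ref{th:quench}(d). The lower bound is again Lemma~\ref{lem:spin}(i). Put $\gamma=1-1/[2(1-\alpha)]>0$, and work on the small-noise event up to time $\ln^2N$. The drift of $y$ near $Y$ is strictly negative, so $y\leq Y$ throughout.

Suppose a site has $y_v\leq1/2$ and $x_u\geq0.55z^\gamma$ on all its bonds. While $y_v\leq1$, we have $\dot x_u\geq e^{-1/2}z^\gamma-x_u$ in Eq.~(\ref{eq:flow}). While $x_u\geq z^\gamma/2$, both ends of $u$ satisfy $\dot y\leq z\exp[-\alpha z^\gamma/(4d)]-y$. These drifts point strictly inward, so the bounds $y_v\leq1$ and $x_u\geq z^\gamma/2$ persist. The same two inequalities bring each neighbor of $v$ into the state assumed for $v$, within a time independent of $N$.

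Lemma~\ref{lem:spin}(iii) supplies a first such site. By time $t_1+o(\ln N)$, the origin and its neighbors have $y\leq0.01$, and its bonds have $x_u\geq0.98z$. This exceeds the threshold in Eq.~(\ref{eq:tau}). \qed

\section{Conclusion and outlook}
\label{sec:out}

Both effects that Fan and Zhou found on random graphs occur on periodic planted regular graphs with large cells, in every dimension $d\geq2$. The equilibrium transition is discontinuous for every rational $\Kba/K\in(0,1)$, and the crystallization time is nonmonotonic when $\Kba>\Kbb$. The two slow branches have different causes. Near $\beta_F$ the system waits for a critical droplet. After a deep quench crystalline domains are plentiful, but each step of their growth must remove a trapped MP cell.

Our results have definite limits. The graphs are specially constructed, and we prove nothing about the degrees $K=5$ and $K=10$ studied in Ref.~\cite{FZ}, or about lattices with small unit cells. Theorem~\ref{th:nuc} determines the exponent $d-1$ but not the constant, and its lower bound is proved only for the restricted ensemble. Theorem~\ref{th:quench} gives no estimate at $z=\zpf$, for $z_1\leq z\leq z_2$, or for deep quenches with $\Kba=\Kbb$. In Eq.~(\ref{eq:parabola}) the cell is chosen after the temperature, so this law does not describe the limit $\beta\to\infty$ on a fixed graph.

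Theorem~\ref{th:univ} does not depend on the construction. It shows that on no periodic graph can supercooling past a density jump last longer, on the logarithmic scale and up to a constant, than classical nucleation theory predicts. It would be interesting to know whether some periodic initial law attains this bound at every density jump.

\appendix

\section{Relaxation in a box}
\label{app:box}

Here constants depend on the periodic graph and on the compact range of $\beta$. Given the configuration outside a box of side $\ell$, the system inside is the same model on an induced subgraph with $k\leq C\ell^d$ vertices. Let $\mu_\Lambda$ and $\mathcal E_\Lambda$ be its Gibbs measure and Dirichlet form. Number the vertices lexicographically by unit cell, so that adjacent vertices differ by at most $W=C\ell^{d-1}$ positions.

We use canonical paths~\cite{LP}. To go from a configuration $\zeta$ to $\zeta'$, proceed in stages $j=1,\dots,k$. At stage $j$, delete one by one the remaining particles of $\zeta$ in the window $[j,j+W]$. Then insert a particle at $j$ if $\zeta'$ has one there. All intermediate configurations are admissible, and the path has at most $2k$ steps.

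Consider a step at stage $j$. Let $\zeta_1$ be the larger of its two configurations, so that the step has conductance $\mu_\Lambda(\zeta_1)$. Let $\zeta_2$ agree with $\zeta$ before the window and with $\zeta'$ after it, and be empty inside it. Then $\zeta_2$ is admissible. The pair $(\zeta,\zeta')$ is determined by $j$, $\zeta_1$, $\zeta_2$ and its own restriction to the window. Also
\[
\mu_\Lambda(\zeta)\mu_\Lambda(\zeta')\leq e^{CW}\mu_\Lambda(\zeta_1)\mu_\Lambda(\zeta_2).
\]
Summing over $j$, $\zeta_2$ and the restriction bounds the congestion by $ke^{CW}$, with a larger $C$. Hence $\operatorname{Var}_\Lambda g\leq2k^2e^{CW}\mathcal E_\Lambda(g,g)$ for every function $g$.

On any finite probability space, $\Ent g^2\leq C[1+\ln(1/\mu_{\min})]\operatorname{Var}g$, where $\mu_{\min}$ is the smallest atom (Corollary A.4 of Ref.~\cite{DSC}). Here $\ln(1/\mu_{\min})\leq Ck$. Therefore $\Ent_\Lambda\psi\leq e^{C\ell^{d-1}}\mathcal E_\Lambda(\sqrt\psi,\sqrt\psi)$.

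\section{Surface cost of a critical cube}
\label{app:surface}

We prove Eq.~(\ref{eq:surface}), a surface-order estimate of the kind studied by Deuschel and Pisztora~\cite{DP}. Use Lemma~\ref{lem:bad} with $z_0=z_F$ and $\eta$ small. It suffices to show that, for one cube,
\begin{equation}
\mathbf 1\{\text{critical}\}\leq\sum_Sa_S\prod_{v\in S}\phi_v,\qquad a_S\geq0,\qquad\sum_Sa_S\leq e^{-c_1NR^{d-1}},
\label{eq:witness}
\end{equation}
where $S$ runs over subsets of the cube. Multiplying over all cubes and applying the lemma then gives Eq.~(\ref{eq:surface}).

Suppose first that $\sum_{v\text{ bad}}(1+\rho_v)\geq\eta R^d$. Taking $S$ to be the bad set, this case is covered by $a_S=e^{-\kappa N(|S|+\eta R^d)}$. These coefficients sum to $(1+e^{-\kappa N})^{R^d}e^{-\kappa N\eta R^d}\leq e^{-cNR^d}$.

Otherwise, since the average density is close to the midpoint $\rho_{\rm m}$, each of the two types occupies at least $R^d/3$ sites. Two sites of different types are separated within the cube by bad sites. A minimal separating set in a cube is $*$-connected~\cite{Timar}, so they are separated by a single $*$-connected cluster $\gamma$ of bad sites.

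The isoperimetric inequality in a cube says that a set of at most $R^d/2$ sites with $j$ boundary bonds has at most $Cj^{d/(d-1)}$ sites. Applied to the components of the complement of $\gamma$, it shows that $\gamma$ separates at most $CR^d|\gamma|^{d/(d-1)}$ pairs. Hence
\begin{equation}
\sum_\gamma|\gamma|^{d/(d-1)}\geq cR^d .
\label{eq:clusters}
\end{equation}

For each power of two $k\leq R^{d-1}$, put $m_k=\lceil c'(R^dk^{-3}+R^{d-1}k^{-1})\rceil$, with $c'$ small. We claim that for some $k$ there are $m_k$ disjoint $*$-connected sets of $k$ bad sites. If some cluster has at least $R^{d-1}$ sites, take the largest $k$, for which $m_k=1$. If not, and the claim fails, then for each $k$ fewer than $m_k$ clusters have size in $[k,2k)$. The left-hand side of Eq.~(\ref{eq:clusters}) is then at most
\[
4c'\sum_k\bigl(R^d/k+R^{d-1}k^{1/(d-1)}\bigr)\leq Cc'R^d ,
\]
a contradiction.

For a given $k$, the number of such families is at most $(eR^d/m_k)^{m_k}C^{km_k}$. Since $R^d/m_k\leq k^3/c'$, this is at most $C^{km_k}$ with a larger $C$. Give the union $S$ of each family the coefficient $e^{-2\kappa Nkm_k}$. Because $km_k\geq\max(k,c'R^{d-1})$, these coefficients sum to at most $e^{-cNR^{d-1}}$ for large $N$. This proves Eq.~(\ref{eq:witness}).

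\end{document}
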